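# The Exact Prediction Limit of Data-Driven Projection in High-Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Many regression methods let the data choose a projection of the predictors and then fit least squares to the same data. We determine the smallest asymptotic prediction error that such a method can reach. We assume Gaussian predictors and errors, proportional growth of $p$ and $n$, and a bounded, converging signal strength. Otherwise, the predictor covariance and the prior on the coefficients are arbitrary.

The optimal error is an explicit function of the Bayes error, and this function is the same for all priors and covariances. It is strictly larger than the Bayes error unless the latter vanishes. For ensembles we obtain the exact trade-off between error and diversity, and show that two suitable models close the gap. For well-conditioned covariances, spread-out coefficients and moderate reduced dimension, the optimum is attained by the sparse random projection of Parzer, Filzmoser and Vana-Gür with a new diagonal, which depends on the prior.

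**Keywords** Dimension Reduction · Ensemble Learning · Lower Bounds · Minimax Risk · Random Projection

## 1 Introduction

When a regression problem has many predictors relative to the sample size, a common remedy is to reduce them first and fit afterwards. We study this strategy in the model
$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with $p$-dimensional predictors of covariance $\Sigma$. A matrix $\Phi\in\mathbb R^{m\times p}$ is chosen, and $y_i$ is regressed on $\Phi x_i$ by least squares.

Conventional random projections draw $\Phi$ without looking at the data (Maillard and Munos, 2009; Thanei et al., 2017). Parzer et al. (2023) instead replace the random signs in the sparse projection of Clarkson and Woodruff (2013) by regression coefficients. Their Theorem 1 shows that, for $m\ll p$, inserting the true $\beta$ lowers the expected prediction error by at least about $\lambda_{\min}(\Sigma)\|\beta\|^2$. In practice they insert the HOLP estimator $X'(XX')^{-1}y$ of Wang and Leng (2016), add random screening, and average many fits in their SPAR algorithm. Parzer et al. (2024) compare further choices by simulation. This leaves two questions. How good is the best projection that can be computed from the data? Can an ensemble do something that no single projection can?

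In this paper, we answer both for Gaussian data with $p/n\to\gamma\in(0,\infty)$ and converging signal strength. Let $Q$ be the posterior expected excess error of the Bayes rule. The best data-driven projection has excess error $\Psi(Q,0)$, and the best ensemble with diversity at most $\delta$ has excess error $\Psi(Q,\delta)$, for the explicit function $\Psi$ in (4). The lower bound allows any dependence of $\Phi$ on the data. It therefore also covers partial least squares, principal component regression, best subset selection, and least squares after screening or after the LASSO. The matching estimators use knowledge of the model, and we make no general claim about their computational cost.

Exact risks are known for particular projections that ignore the response. These include random subsets (LeJeune et al., 2020), sketches (Patil and LeJeune, 2023) and principal components (Green and Romanov, 2024). For projections that may depend arbitrarily on the response, the only lower bound we know of is the one valid for all estimators, namely the Bayes or minimax risk (Dicker, 2016; Barbier et al., 2020). We show that this bound is not attained when it is positive, and replace it by the sharp one. Closest in spirit is the work of Celentano and Montanari (2022), who separate a different class, convex penalized estimators, from the Bayes risk.

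The main tool is a description of the posterior covariance for arbitrary priors. Barbier et al. (2020, Theorem 3.4) relate the in-sample and out-of-sample Bayes errors for discrete product priors and almost every noise level. Concentration results for general priors usually add side information to the model (Barbier, 2021). We need neither a product prior nor side information, and we obtain the distribution of the posterior variance over the whole sample spectrum. For product priors, its form is the one suggested by vector approximate message passing (Rangan et al., 2019).

Section 2 states the results, Section 3 evaluates them for dense coefficients, and Section 4 lists what remains open. All proofs are in the appendices.

## 2 Methods

We define the estimators in Section 2.1 and give their optimal error in Section 2.2. Section 2.3 treats sparse random projections, and Section 2.4 states the result on the posterior covariance.

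We write $[p]=\{1,\dots,p\}$, and $1_p$ for the vector of ones. The matrix $X$ has rows $x_i'$, and
$$S=X'X/n,\qquad g=X'y/n.$$
There is no intercept and the data are not centered. Norms without a subscript are Euclidean or spectral. Estimators may use independent auxiliary randomness. The notation $Y\ge Z-o_P(1)$ means that $\mathbb P(Y<Z-\epsilon)\to0$ for every $\epsilon>0$.

**Assumption 1.** In (1), the $x_i\sim N(0,\Sigma)$, the $\varepsilon_i\sim N(0,\sigma^2)$ and $\beta\sim\pi_n$ are independent, $\Sigma$ is positive definite, and $p/n\to\gamma\in(0,\infty)$. Moreover, $\beta'\Sigma\beta\le L^2$ almost surely and $\beta'\Sigma\beta\to r^2$ in probability. The constants $\sigma,r,L$ are positive and fixed.

The prior may be sparse or dense, and its coordinates may be dependent. The signal-to-noise ratio is $\rho_{\rm snr}=r^2/\sigma^2$. For an estimate $b$, the mean squared error on a new observation is $\sigma^2+\ell(b)$, with loss
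$$\ell(b)=(b-\beta)'\Sigma(b-\beta).$$
Let $\bar\beta$ and $C$ be the posterior mean and covariance of $\beta$, and put
$$Q=\operatorname{tr}(\Sigma C)\in[0,L^2].$$
Thus $\mathbb EQ$ is the Bayes risk. We do not assume that $Q$ converges.

### 2.1 Projection Estimators and Ensembles

**Definition 1.** A *projection estimator* has the form $b=\Phi'\hat\theta$, where $\hat\theta$ minimizes $\|y-X\Phi'\theta\|$. The matrix $\Phi$, including its number of rows, may depend on $(X,y)$ in any measurable way. An *ensemble* is a convex combination $b=\sum_{k=1}^Mw_kb^k$ of projection estimators, where $M$ and the weights may also depend on the data. Its *diversity* is
$$\frac1n\sum_{k=1}^Mw_k\|Xb^k-Xb\|^2.$$

Diversity is the ambiguity term of Krogh and Vedelsby (1995), evaluated on the training sample; see also Reeve and Brown (2018). By Lemma 6 it depends only on the averaged estimate, and equals
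$$\mathcal V(b)=b'(g-Sb)=\frac1n\Big(\|y/2\|^2-\|Xb-y/2\|^2\Big). \tag{2}$$
Single projections give exactly the vectors with $\mathcal V(b)=0$. This set is the feasible ellipsoid of Leamer (1978).

### 2.2 The Optimal Prediction Error

Let $t_+=1/(1+\sqrt\gamma)$. For $0\le t\le t_+$ and $q,\delta\ge0$, define
$$s(t)=\frac{t(1-t)}{1-t+\gamma t},\qquad T(q,t)=\frac{q(q+\sigma^2)}{q+\sigma^2(1-t)},\qquad \delta^*(q)=\frac{\sigma^2q}{\sigma^2+q},$$
$$\psi(q,t)=T(q,t)-\frac{r^2}{4}\Big(\frac t{1-t}-s(t)\Big)-\frac{\sigma^2}4\big(t-s(t)\big), \tag{3}$$
$$\Psi(q,\delta)=\max_{0\le t\le t_+}\big\{\psi(q,t)-\delta\,s(t)\big\}. \tag{4}$$

**Theorem 1.** *Let Assumption 1 hold and fix $\delta\ge0$.*

*(a) Every estimator with $\mathcal V(b)\le\delta$ satisfies*
$$\ell(b)\ge\Psi(Q,\delta)-o_P(1).$$
*This includes all ensembles of diversity at most $\delta$ and, with $\delta=0$, all projection estimators.*

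*(b) Some average of two projection estimators has diversity at most $\delta$ and loss $\Psi(Q,\delta)+o_P(1)$. For $\delta=0$ a single projection estimator suffices. In both cases the infimum of the expected loss over the class is $\mathbb E\Psi(Q,\delta)+o(1)$.*

*(c) We have $\Psi(Q,\sigma^2)=Q+o_P(1)$, so an average of two projection estimators attains the Bayes error. Every ensemble with loss $Q+o_P(1)$ has diversity $\delta^*(Q)+o_P(1)$.*

Appendix A contains the proof.

**Remark 1.**

- The expression maximized in (4) has value $q$ and derivative $\delta^*(q)-\delta$ at $t=0$. Hence $\Psi(q,\delta)>q$ whenever $\delta<\delta^*(q)$. Also $\Psi(0,\delta)=0$. So a single projection can be asymptotically Bayes if and only if the Bayes risk tends to zero.
- The function $\Psi$ is continuous and increasing in $q$. It depends on the model only through $\gamma$, $r$ and $\sigma$. Sparsity and correlation enter only through $Q$.
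- Part (a) holds even if $\pi_n$, $\Sigma$ and $\sigma$ are known. The estimators in (b) and (c) use this knowledge.

The same function governs the minimax problem. Given nonempty sets $\Theta_n$, call a level $R$ *attainable* by a class of estimators if some sequence in the class satisfies $\sup_{\beta\in\Theta_n}\mathbb P_\beta(\ell(b)>R)\to0$.

**Corollary 2.** *Take the design and errors of Assumption 1, and any nonempty sets $\Theta_n\subset\{\beta:\beta'\Sigma\beta=r^2\}$. Let $R^*$ be the infimum of the levels attainable by arbitrary estimators. Then the infimum for projection estimators is $\Psi(R^*,0)$, and the infimum for ensembles of diversity at most $\delta$ is $\Psi(R^*,\delta)$.*

### 2.3 Sparse Random Projection

We next ask whether the optimum can be reached within the family used by Parzer et al. (2023).

**Definition 2.** Let $h_1,\dots,h_p$ be iid uniform on $[m]$, independent of everything else. Let $B\in\mathbb R^{m\times p}$ have the unit vector $e_{h_j}$ as its $j$-th column. The *CW projection with diagonal $d$* is $\Phi=BD$, where $D=\operatorname{diag}(d)$.

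To measure how spread out the coefficients are, put (with $0/0=0$)
$$\nu_n=\mathbb E\big[\|\beta\|_\infty/\|\beta\|\big]+\sqrt{\log(p)/p}.$$

**Theorem 3.** *Let Assumption 1 hold, let the eigenvalues of $\Sigma$ be bounded away from $0$ and $\infty$, and suppose that $m\nu_n^2\log^2(2m)\to0$. For each $\delta\ge0$ there are two data-driven diagonals, not depending on $h$, such that the average of the two CW least-squares estimators has diversity at most $\delta+o_P(1)$ and loss $\Psi(Q,\delta)+o_P(1)$. For $\delta=0$ one CW projection suffices.*

This is proved in Appendix B.

**Remark 2.**

- With $a$ active coefficients of comparable size, the theorem allows $m=o\big(\min(a,p/\log p)/\log^2p\big)$.
- Apart from boundary cases, the optimal single diagonal is
$$d=(\Sigma-sS)^{-1}(\Sigma\bar\beta-sg/2),$$
where $s\ge0$ solves $\mathcal V(d)=0$. The two diagonals that attain the Bayes error are $\bar\beta\pm v$, for a random vector $v$ of a prescribed length.
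- If $p>n$ and $d$ is the HOLP estimator, then $X\Phi'1_m=Xd=y$. Whenever $X\Phi'$ has full column rank, least squares returns HOLP itself, whatever $h$ is. Without screening, an ensemble of such fits has diversity zero.

### 2.4 The Posterior Covariance

The best projection estimator is the point of the ellipsoid $\mathcal V=0$ closest to $\bar\beta$. Its error depends on how $C$ is aligned with the eigenvectors of $S$. The next theorem shows that $Q$ alone determines this alignment.

**Theorem 4.** *Let Assumption 1 hold with $\Sigma=I_p$.*

*(a) $\mathbb E\operatorname{tr}(C^2)\to0$, and every estimator satisfies*
$$\ell(b)=Q+\|b-\bar\beta\|^2+o_P(1)\,(1+\|b-\bar\beta\|).$$

*(b) $\operatorname{tr}(SC)=\delta^*(Q)+o_P(1)$.*

*(c) For each fixed $t\in[0,t_+)$,*
$$\operatorname{tr}\big[(I_p-s(t)S)^{-1}C\big]=T(Q,t)+o_P(1).$$

No noise level is excluded. At a phase transition $Q$ may remain random, and the identities then hold with this random value.

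## 3 Application to Dense Coefficients

**Example 1.** Let $\Sigma=I_p$ and $\beta\sim N(0,r^2I_p/p)$, conditioned on $\|\beta\|\le2r$. Let $q_0$ be the positive solution of
$$\gamma(r^2-q_0)(q_0+\sigma^2)=r^2q_0. \tag{5}$$
This is the limiting risk of optimally tuned Ridge regression.

For $m=o(n)$, the oracle diagonal has vanishing loss in this example, and the gain guaranteed by Parzer et al. (2023, Theorem 1) tends to $r^2$. The null estimator $b=0$ has limiting loss $r^2$. For $\gamma>1$, HOLP has limiting risk $r^2(1-1/\gamma)+\sigma^2/(\gamma-1)$ (Hastie et al., 2022).

**Corollary 5.** *In Example 1, $Q\to q_0$ in probability, so the best projection estimator has limiting loss $\Psi(q_0,0)$. For fixed $r$ and $\sigma$,*
$$\lim_{\gamma\to\infty}\gamma\,(r^2-q_0)=\frac{r^4}{r^2+\sigma^2},\qquad \lim_{\gamma\to\infty}\gamma\,\big(r^2-\Psi(q_0,0)\big)=(r^2-\sigma^2)_+.$$

Thus, as $\gamma\to\infty$, the best single projection keeps the fraction $(1-\rho_{\rm snr}^{-2})_+$ of the Bayes gain over the null estimator. For $\rho_{\rm snr}>1$, the HOLP diagonal is optimal to first order among all data-driven projections. For $\rho_{\rm snr}\le1$, no projection keeps a positive fraction, although two projections keep all of it. Table 1 shows finite values of $\gamma$.

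**Table 1.** Limiting losses in Example 1 with $r=1$, evaluated from the formulas above.

| $p/n$ | $\rho_{\rm snr}$ | HOLP | Best single projection | Bayes (two projections) | Share of Bayes gain with one projection |
|---|---|---|---|---|---|
| 2 | 1 | 1.5000 | 0.8380 | 0.7808 | 74% |
| 2 | 10 | 0.6000 | 0.5765 | 0.5742 | 99% |
| 10 | 1 | 1.0111 | 0.9762 | 0.9512 | 49% |
| 10 | 10 | 0.9111 | 0.9107 | 0.9099 | 99% |

## 4 Summary and Conclusions

For proportional Gaussian regression with converging signal strength, we found the exact Bayes and minimax limits of least squares after a data-driven projection. A single projection falls short of the Bayes error whenever that error does not vanish. An ensemble closes the gap only if its members disagree on the training data by the amount $\sigma^2Q/(\sigma^2+Q)$, and two members are enough.

Three questions remain. The lower bound holds for every reduced dimension, but we do not know the optimum within the CW family when $m$ is proportional to $n$. Our optimal diagonals do not adapt to an unknown prior or covariance. Finally, the proof of Theorem 4 uses the normality of both the design and the errors.

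## Appendix A: Lemmas and Proofs of Theorems 1 and 4

Replacing $(X,\beta,b,\Phi)$ by $(X\Sigma^{-1/2},\Sigma^{1/2}\beta,\Sigma^{1/2}b,\Phi\Sigma^{1/2})$ preserves $\ell$, $Q$, $\mathcal V$ and Definition 1. We therefore take $\Sigma=I_p$. We write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid X,y]$ and
$$H_s=(I_p-sS)^{-1},\qquad \xi=X'\varepsilon/n,$$
so that $g=S\beta+\xi$. The letter $c$ denotes constants that do not depend on $n$.

### A.1 Standard facts

Put $s_+=(1+\sqrt\gamma)^{-2}$. We use the following properties of Wishart matrices (Bai and Silverstein, 2010). First, $\|S\|\to1/s_+$ in probability, and $\mathbb E\|S\|^2$ is bounded. Second, for $|s|<s_+$, $p^{-1}\operatorname{tr}H_s$ converges in probability to the analytic solution of the Marchenko–Pastur equation
$$f=1+sf(1-\gamma+\gamma f),\qquad f(0)=1.$$
The map $s(t)$ increases from $0$ to $s_+$ on $[0,t_+]$, and substitution shows that $f(s(t))=1/(1-t)$. Since $sSH_s=H_s-I_p$, for $s=s(t)$ with $t<t_+$ we obtain
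$$\frac1p\operatorname{tr}(s^2S^2H_s)\to\frac t{1-t}-s,\qquad \frac1n\operatorname{tr}(s^2SH_s)\to\frac{\gamma st}{1-t}=t-s. \tag{6}$$

Let $F$ be a fixed function that is bounded near $[0,1/s_+]$. The law of $S$ is rotation invariant, $S$ is independent of $\beta$, and $\xi\sim N(0,\sigma^2S/n)$ given $(X,\beta)$. Chebyshev's inequality therefore gives
$$\beta'F(S)\beta=\frac{r^2}p\operatorname{tr}F(S)+o_P(1),\quad \xi'F(S)\xi=\frac{\sigma^2}n\operatorname{tr}(SF(S))+o_P(1),\quad \beta'F(S)\xi=o_P(1). \tag{7}$$

We will take conditional expectations of such relations, given the data. This is valid because, for small $\epsilon>0$, their error terms have bounded second moments on $\{\|S\|\le1/s_++\epsilon\}$. This event is determined by $X$ and has probability tending to one.

### A.2 Lemmas

**Lemma 6.** *A vector $b$ is a least-squares estimate for some $\Phi$ if and only if $\mathcal V(b)=0$. The diversity of an ensemble $b$ is $\mathcal V(b)$. If $v'(g-2Sb)=0$ and $v'Sv=\mathcal V(b)$, then $\mathcal V(b\pm v)=0$.*

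*Proof.* Least-squares residuals are orthogonal to the fit, which means $\mathcal V(b)=0$. Conversely, if $\mathcal V(b)=0$, then $\theta=1$ solves the normal equation for $\Phi=b'$. For an ensemble,
$$\sum_kw_k(b^k-b)'S(b^k-b)=\sum_kw_k(b^k)'Sb^k-b'Sb=b'g-b'Sb.$$
Finally, $\mathcal V(b\pm v)=\mathcal V(b)\pm v'(g-2Sb)-v'Sv$. ∎

When $\mathcal V(b)\ge0$, we choose $v$ as follows. Draw $\omega$ uniformly from the unit sphere, let $\omega_\perp$ be its component orthogonal to $g-2Sb$, and set
$$v=\omega_\perp\sqrt{\mathcal V(b)/(\omega_\perp'S\omega_\perp)}. \tag{8}$$
The denominator is almost surely positive once $\operatorname{rank}X\ge2$.

The next proof is a form of the known identity between the derivative of the minimum mean squared error and the squared posterior variance (see Guo et al., 2011).

**Lemma 7.** *The matrix $K=XCX'$ satisfies $\mathbb E\operatorname{tr}(K^2)\le cn^{3/2}$.*

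*Proof.* Put $e=X(\beta-\bar\beta)$. The Jacobian of $y\mapsto X\bar\beta$ is $K/\sigma^2$. For fixed $(X,\beta)$, we thus have $\nabla_\varepsilon\|e\|^2=-2Ke/\sigma^2$. Gaussian integration by parts gives
$$\mathbb E\big[(\|\varepsilon\|^2/\sigma^2-n)\|e\|^2\big]=-\frac2{\sigma^2}\mathbb E[\varepsilon'Ke]=\frac2{\sigma^2}\mathbb E\operatorname{tr}(K^2).$$
The last step uses $\varepsilon=(y-X\bar\beta)-e$, $\langle e\rangle=0$ and $\langle ee'\rangle=K$. Since $\|e\|^2\le4L^2n\|S\|$, the Cauchy–Schwarz inequality bounds the left side by $\sqrt{2n}\cdot cn$. ∎

Let $\beta^1=\beta$, and let $\beta^2,\beta^3$ be further draws from the posterior, so that the three are iid given $(X,y)$. Each $(X,y,\beta^k)$ has the law of $(X,y,\beta)$. In particular, $\varepsilon^k=y-X\beta^k$ is $N(0,\sigma^2I_n)$. Put
$$\Delta=\beta^1-\beta^2,\qquad q=\|\Delta\|^2/2,$$
and note that $\langle\Delta\Delta'\rangle=2C$ and $\langle q\rangle=Q$.

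**Lemma 8.** *For each fixed real $s$ with $|s|<s_+$,*
$$W(s):=\Big(1+\frac sn\operatorname{tr}(SH_s)\Big)\Delta'H_s\Delta-\Big(1+\frac q{\sigma^2}\Big)\Delta'SH_s\Delta=o_P(1).$$

*Proof.* First fix $s<0$ and write $H=H_s$. Then $\|H\|\le1$ and $\|SH\|\le1/|s|$, so $W$ is bounded.

With respect to $\pi_n(d\beta^1)\pi_n(d\beta^2)\,dX\,dy$, the joint density of $(\beta^1,\beta^2,X,y)$ is
$$\varrho=\phi(X)\,\frac{\phi_\sigma(y-X\beta^1)\,\phi_\sigma(y-X\beta^2)}{\int\phi_\sigma(y-Xb)\,\pi_n(db)},$$
where $\phi$ and $\phi_\sigma$ are the densities of $X$ and $\varepsilon$. Hence
$$\nabla_X\log\varrho=-X+\sigma^{-2}\big[\varepsilon^1(\beta^1)'+\varepsilon^2(\beta^2)'-\langle\varepsilon^3(\beta^3)'\rangle\big].$$

We integrate by parts in $X$, with $(y,\beta^1,\beta^2)$ fixed, along the field $A=z\Delta'$, where $z=XH\Delta$. From $\partial H/\partial X_{ij}=(s/n)H(e_jx_i'+x_ie_j')H$ we get
$$\operatorname{div}A=\big(n+s\operatorname{tr}(SH)\big)\Delta'H\Delta+s\,\Delta'HSH\Delta.$$
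Let $\eta=(\|\beta^1\|^2-\|\beta^2\|^2)/2$. Then $\Delta'\beta^1=q+\eta$, $\Delta'\beta^2=-q+\eta$ and $\varepsilon^1-\varepsilon^2=-X\Delta$. Also $z'X\Delta=n\Delta'SH\Delta$. Therefore
$$\operatorname{div}A+A\cdot\nabla_X\log\varrho=nW+J,$$
where
$$J=s\,\Delta'HSH\Delta+\sigma^{-2}\eta\,z'(\varepsilon^1+\varepsilon^2)-\sigma^{-2}z'\langle\varepsilon^3(\beta^3)'\rangle\Delta.$$

We claim that $\mathbb E|J|=o(n)$. The first term is bounded. For the second, $\|z\|\le c\sqrt n$, so its expected absolute value is at most $cn(\mathbb E\eta^2)^{1/2}$. This is $o(n)$ by Assumption 1.

For the third term, write $z=\tilde HX\Delta$ with $\tilde H=(I_n-sXX'/n)^{-1}$, so that $\|\tilde H\|\le1$. Given $(X,y,\beta^3)$, the vector $X\Delta$ is centered with covariance $2K$. Since $|\Delta'\beta^3|\le2L^2$, the expected absolute value of this term is at most
$$c\,\mathbb E|z'\varepsilon^3|\le c\,\mathbb E\big[\|K\|^{1/2}\|\varepsilon^3\|\big]\le cn^{7/8},$$
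by Lemma 7. This proves the claim.

The derivative of $S$ along $A$ is $\dot S=SH\Delta\Delta'+\Delta\Delta'HS$. It has rank at most two and bounded norm. The same holds for $\dot H=sH\dot SH$, and for the derivative $\dot H/s$ of $SH$. Thus $|A\cdot\nabla_XW|\le c$.

The field $W\varrho A$ is smooth in $X$, and both it and its divergence are integrable. Its divergence therefore integrates to zero:
$$\mathbb E[W(nW+J)]+\mathbb E[A\cdot\nabla_XW]=0.$$
It follows that $\mathbb EW(s)^2\to0$ for every $s<0$.

It remains to extend the range of $s$. Realize all models on one probability space. Every subsequence has a further subsequence along which, almost surely, $\|S\|\to1/s_+$ and $W(s)\to0$ for all rational $s<0$. On each complex disc $|s|\le s_0<s_+$, the functions $W$ are then eventually analytic and uniformly bounded. By Vitali's theorem they tend to zero throughout $|s|<s_+$. This gives convergence in probability. ∎

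### A.3 Proof of Theorem 4

Lemma 8 at $s=0$ gives
$$\tfrac12\Delta'S\Delta=\delta^*(q)+o_P(1). \tag{9}$$
By (7), $(\beta^k)'S\beta^k=r^2+o_P(1)$. Moreover,
$$(\beta^1)'S\beta^2-\bar\beta'S\bar\beta=(\beta^1-\bar\beta)'S\beta^2+\bar\beta'S(\beta^2-\bar\beta).$$
The right side has conditional second moment at most $2L^2\|S\|\|K\|/n$, which is $o_P(1)$ by Lemma 7. Expanding the left side of (9), we find
$$\delta^*(q)=r^2-\bar\beta'S\bar\beta+o_P(1). \tag{10}$$
On $[0,2L^2]$ the function $\delta^*$ has a Lipschitz inverse. So $q$ is within $o_P(1)$ of a bounded function of $(X,y)$. Being bounded, it is then within $o_P(1)$ of its conditional mean:
$$q=Q+o_P(1). \tag{11}$$
Inserting (11) into (9) and applying $\langle\cdot\rangle$ proves (b).

For (c), take $s=s(t)$ and multiply $W(s)$ by $s$. By (6) and $sSH_s=H_s-I_p$,
$$t\,\Delta'H_s\Delta-(1+q/\sigma^2)(\Delta'H_s\Delta-2q)=o_P(1).$$
This says that $\frac12\Delta'H_s\Delta=T(q,t)+o_P(1)$. Now use (11) and apply $\langle\cdot\rangle$.

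For (a), (11) gives $(\beta^1)'\beta^2=r^2-Q+o_P(1)$. The conditional variance of this bounded variable therefore tends to zero in mean. That variance equals $\operatorname{tr}(C^2)+2\bar\beta'C\bar\beta$, so $\mathbb E\operatorname{tr}(C^2)\to0$. Next,
$$\|\beta-\bar\beta\|^2=2\,\mathbb E[q\mid X,y,\beta]-Q=Q+o_P(1).$$
The cross term $(b-\bar\beta)'(\bar\beta-\beta)$ has conditional second moment at most $\|C\|\|b-\bar\beta\|^2$, given the data and $b$. Expanding $\|b-\beta\|^2$ completes the proof. ∎

We note one consequence. By (7), $\bar\beta'g=\langle\beta'g\rangle=r^2+o_P(1)$. Together with (10) and (11), this gives
$$\mathcal V(\bar\beta)=\delta^*(Q)+o_P(1). \tag{12}$$

### A.4 Proof of Theorem 1

By Theorem 4(a), it suffices to study the posterior risk $\bar\ell(b)=Q+\|b-\bar\beta\|^2$. Minimizing it under a constraint is a constrained Bayes problem (Ghosh, 1992). We solve it by the multiplier method for trust-region problems (Moré and Sorensen, 1983).

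*The dual function.* Fix $t_0\in(0,t_+)$, put $s_0=s(t_0)$, and choose $\kappa\in(s_0/s_+,1)$. The event $\mathcal E=\{s_0\|S\|\le\kappa\}$ has probability tending to one. On $\mathcal E$ and for $0\le s\le s_0$, completing the square gives
$$\bar\ell(b)+s\mathcal V(b)=G(s)+(b-b_s)'(I_p-sS)(b-b_s), \tag{13}$$
where $b_s=H_s(\bar\beta-sg/2)$ and
$$\begin{aligned}G(s)&=Q+\|\bar\beta\|^2-(\bar\beta-sg/2)'H_s(\bar\beta-sg/2)\\&=\operatorname{tr}(H_sC)+\big\langle\|\beta\|^2-(\beta-sg/2)'H_s(\beta-sg/2)\big\rangle.\end{aligned}$$
We have $\beta-sg/2=(I_p-sS/2)\beta-s\xi/2$ and $(I_p-sS/2)^2H_s=I_p+s^2S^2H_s/4$. By (7), the conditional expectation above equals
$$-\frac{r^2}{4p}\operatorname{tr}(s^2S^2H_s)-\frac{\sigma^2}{4n}\operatorname{tr}(s^2SH_s)+o_P(1).$$
Equation (6) and Theorem 4(c) now yield
$$G(s(t))=\psi(Q,t)+o_P(1). \tag{14}$$
This holds uniformly in $t\in[0,t_0]$. Indeed, $G'(s)=\mathcal V(b_s)$ is $O_P(1)$ uniformly on $[0,s_0]$, and $\psi$ is uniformly continuous on $[0,L^2]\times[0,t_+]$.

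*Lower bound.* If $\mathcal V(b)\le\delta$, then (13) and (14) give
$$\bar\ell(b)\ge\max_{0\le t\le t_0}\{\psi(Q,t)-\delta s(t)\}-o_P(1).$$
As $t_0\uparrow t_+$, the maximum tends to $\Psi(Q,\delta)$ uniformly in $Q\in[0,L^2]$. This proves (a).

*Upper bound.* Put $b^*=0$ outside $\mathcal E$. On $\mathcal E$ we distinguish four cases, noting that $b_0=\bar\beta$.

1. If $\mathcal V(\bar\beta)<0$, let $b^*=(\bar\beta'g/\bar\beta'S\bar\beta)\,\bar\beta$.
2. If $0\le\mathcal V(\bar\beta)\le\delta$, let $b^*=\bar\beta$.
3. If $\mathcal V(\bar\beta)>\delta\ge\mathcal V(b_{s_0})$, let $b^*=b_s$ for the smallest $s\ge0$ with $\mathcal V(b_s)=\delta$.
4. Otherwise, let $u$ be a leading unit eigenvector of $S$ with a random sign. Let $b^*=b_{s_0}+\alpha u$, where $\alpha>0$ solves $\mathcal V(b^*)=\delta$.

In all cases $0\le\mathcal V(b^*)\le\delta$.

In case 1, (12) forces both $\delta^*(Q)$ and $\mathcal V(\bar\beta)$ to be $o_P(1)$. By (10) and (11), the scaling factor $1+\mathcal V(\bar\beta)/\bar\beta'S\bar\beta$ is then $1+o_P(1)$. So in cases 1 and 2 we have $\bar\ell(b^*)=Q+o_P(1)$, and $Q\le\Psi(Q,\delta)$.

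In case 3, (13) gives $\bar\ell(b^*)=G(s)-s\delta$.

In case 4, by (2), both $Xb_{s_0}$ and $Xb^*$ lie in a ball of diameter $\|y\|$. Hence $\alpha^2\le\|y\|^2/(n\|S\|)$, and (13) gives
$$\bar\ell(b^*)\le G(s_0)-s_0\delta+(\|S\|^{-1}-s_0)\|y\|^2/n.$$

Altogether, by (14),
$$\bar\ell(b^*)\le\Psi(Q,\delta)+(s_+-s_0)(r^2+\sigma^2)+o_P(1).$$
Letting $t_0$ tend to $t_+$ slowly enough with $n$ removes the middle term. With $v$ from (8), $b^*$ is the average of the projection estimators $b^*\pm v$, and $v=0$ if $\delta=0$.

For the expected loss, replace $b^*$ by $0$ whenever $\|b^*\|>2L$. This only lowers $\bar\ell$ and makes the loss bounded, so bounded convergence gives the upper bound. The matching lower bound follows from (a), since $\ell\ge0$ and $\Psi(Q,\delta)$ is bounded. This proves (b).

*Bayes error.* Take $\delta=\sigma^2>\delta^*(L^2)$. By (12), case 1 or 2 occurs with probability tending to one, so $\bar\ell(b^*)=Q+o_P(1)$. By (a), $\Psi(Q,\sigma^2)=Q+o_P(1)$.

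Conversely, if $\ell(b)=Q+o_P(1)$, then $\|b-\bar\beta\|=o_P(1)$ by Theorem 4(a). Hence $\mathcal V(b)=\delta^*(Q)+o_P(1)$ by (12). ∎

## Appendix B: Proof of Theorem 3

We first show that a CW fit nearly reproduces a diagonal that is spread out and satisfies $\mathcal V(d)=0$. We use two published inequalities.

- *Matrix Bernstein inequality* (Tropp, 2015, Theorem 6.1.1). Let $Y_j$ be independent centered $m\times m$ matrices with $\|Y_j\|\le R$. Let $V$ bound the norms of $\sum_j\mathbb EY_jY_j'$ and $\sum_j\mathbb EY_j'Y_j$. Then $\mathbb E\|\sum_jY_j\|\le\sqrt{2V\log(2m)}+R\log(2m)/3$.
- *Decoupling* (de la Peña, 1992). Let the $\zeta_j$ be independent, let $(\tilde\zeta_j)$ be an independent copy, and let the $f_{ij}$ be integrable maps into a Banach space. Then $\mathbb E\|\sum_{i\ne j}f_{ij}(\zeta_i,\zeta_j)\|\le8\,\mathbb E\|\sum_{i\ne j}f_{ij}(\zeta_i,\tilde\zeta_j)\|$.

**Lemma 9.** *Let $S\succeq0$, $g$ and $d$ be deterministic sequences of bounded norm, with $\min_jS_{jj}$ and $d'Sd$ bounded away from zero. Suppose that $d'(g-Sd)=0$, $\|d\|_\infty\le\nu$ and $\epsilon_n:=\nu\sqrt m\log(2m)\to0$. Let $\Phi=BD$. Then $N=\Phi S\Phi'$ is invertible with probability tending to one, and $\|\Phi'N^{-1}\Phi g-d\|=o_P(1)$.*

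*Proof.* For weights $0\le a_j\le cd_j^2$, apply Bernstein's inequality to $a_j(e_{h_j}e_{h_j}'-I_m/m)$, with $V=c\nu^2/m$ and $R=c\nu^2$. This gives
$$\mathbb E\Big\|B\operatorname{diag}(a)B'-\frac{\sum_ja_j}mI_m\Big\|\le\frac{c\epsilon_n}m. \tag{15}$$
The choice $a_j=d_j^2$ shows that $\mathbb E\|\Phi\|^2\le c/m$.

Write $B=m^{-1}1_m1_p'+\Xi$, so that $\Xi=(I_m-1_m1_m'/m)B$. The columns $\zeta_j$ of $\Xi$ are iid and centered, with $\|\zeta_j\|\le1$ and $\mathbb E\zeta_j\zeta_j'\preceq I_m/m$. Let $S_0$ be the off-diagonal part of $S$, and put $A=DS_0D$. Then
$$BAB'=\frac{d'S_0d}{m^2}1_m1_m'+\frac1m\big(\Xi A1_p1_m'+1_m1_p'A\Xi'\big)+\Xi A\Xi'.$$
Since $\mathbb E\|\Xi A1_p\|\le\|DS_0d\|\le c\nu$, the middle term has expected norm at most $c\epsilon_n/m$.

We decouple the last term and condition on the copy $\tilde\Xi$. Let $U=A\tilde\Xi'$ have rows $u_j'$. It has $m$ columns, so $\|U\|_F^2/m\le\|U\|^2$. Bernstein's inequality therefore applies to $\Xi U=\sum_j\zeta_ju_j'$ with $V=\|U\|^2$ and $R=\|U\|$. As $\|U\|\le c\nu\|\tilde BD\|$, we obtain
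$$\mathbb E\|\Xi A\Xi'\|\le c\,\nu\log(2m)/\sqrt m=c\epsilon_n/m.$$

Combining these bounds with (15) for $a_j=d_j^2S_{jj}$ gives, in spectral norm,
$$mN=\Big(\sum_jd_j^2S_{jj}\Big)I_m+\frac{d'S_0d}m1_m1_m'+o_P(1).$$
Each eigenvalue of the deterministic matrix on the right is $d'Sd$ or $\sum_jd_j^2S_{jj}$. Both are bounded away from zero, since $\|d\|^2\ge d'Sd/\|S\|$. Thus $\|N^{-1}\|=O_P(m)$.

Let $w=g-Sd$. Since $d=\Phi'1_m$, we have $\Phi'N^{-1}\Phi g-d=\Phi'N^{-1}\Phi w$. Since $d'w=0$, we have $\Phi w=\Xi Dw$, and so $\mathbb E\|\Phi w\|\le\|Dw\|\le c\nu$. The difference is therefore $O_P(m^{-1/2}\cdot m\cdot\nu)=o_P(1)$. ∎

*Proof of Theorem 3.* Fix $t_0$, and take $b^*$ from the four cases in Appendix A.4 and $v$ from (8). We keep whitened coordinates for now and write $\|z\|_*=\|\Sigma^{-1/2}z\|_\infty$. The diagonals will be $d^\pm=\Sigma^{-1/2}(b^*\pm v)$.

*The diagonals are spread out.* Consider a random vector $Z$ whose law given $\beta$ is invariant under the orthogonal maps that fix $\beta$, and suppose that $\mathbb E[\|Z\|\mid\beta]\le R$. Its component orthogonal to $\beta$ has a uniform direction, independent of its length. By the sub-Gaussian maximal inequality on the sphere, this direction has expected $\|\cdot\|_*$-norm at most $c\sqrt{\log(p)/p}$. The component along $\beta$ is controlled by the first term of $\nu_n$. Hence
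$$\mathbb E\|Z\|_*\le cR\nu_n.$$

This applies to $u$ and $\omega$ with $R=1$. It also applies to $\mathbf 1_{\mathcal E}(s_0S)^k\beta$ and $\mathbf 1_{\mathcal E}(s_0S)^kg$ with $R=c\kappa^k$. By Jensen's inequality, the same bound holds with $\bar\beta$ in place of $\beta$. Summing the series $b_s=\sum_{k\ge0}(sS)^k(\bar\beta-sg/2)$ gives
$$\sup_{0\le s\le s_0}\|b_s\|_*=O_P(\nu_n).$$
Thus $\|b^*\|_*=O_P(\nu_n)$.

The vector $\omega$ is independent of $(X,y,b^*)$. Therefore $\|\omega-\omega_\perp\|=O_P(p^{-1/2})$ and $\omega_\perp'S\omega_\perp\to1$ in probability. It follows that $\|v\|=O_P(1)$, $\|v\|_*=O_P(\nu_n)$ and $v'Sb^*=o_P(1)$.

*The fits do not vanish.* In all four cases,
$$(I_p-sS)b^*=\bar\beta-sg/2+\tilde\alpha u+o_P(1)$$
in norm, for some random $s\in[0,s_0]$ and $\tilde\alpha=O_P(1)$. Let $\tau_2=1+\gamma$ and $\tau_3=1+3\gamma+\gamma^2$ be the limits of $p^{-1}\operatorname{tr}S^2$ and $p^{-1}\operatorname{tr}S^3$. Put
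$$\vartheta=\frac{r^2\tau_2+\gamma\sigma^2}{r^2\tau_3+\gamma\sigma^2\tau_2},\qquad z=(I_p-\vartheta S)g.$$
By (7), $z'g=o_P(1)$ and
$$z'\bar\beta=\langle z'\beta\rangle\to r^2(1-\vartheta\tau_2)=\frac{r^4\gamma}{r^2\tau_3+\gamma\sigma^2\tau_2}>0.$$
Also $z'u=o_P(1)$, because $u$ is an eigenvector of $S$ and both $u'\beta$ and $u'\xi$ are $O_P(n^{-1/2})$. So $z'(I_p-sS)b^*$ converges in probability to a positive constant.

On the other hand, $z'(I_p-sS)b^*=n^{-1}y'F(XX'/n)Xb^*$ with $F(x)=(1-\vartheta x)(1-sx)$. This is at most $O_P(1)\,\|Xb^*\|/\sqrt n$ in absolute value. Hence $(b^*)'Sb^*$ is bounded away from zero in probability. Since $v'Sb^*=o_P(1)$, so is $(b^*\pm v)'S(b^*\pm v)$.

*Conclusion.* Return to the original coordinates. There $\|S\|$, $\|g\|$, $\|d^\pm\|$ and $1/\min_jS_{jj}$ are $O_P(1)$, and $\mathcal V(d^\pm)=0$. Apply Lemma 9 conditionally on $(X,y,d^\pm)$. The two CW estimators are $d^\pm+o_P(1)$. This remains true if $t_0$ tends to $t_+$ slowly enough, and the claims follow from Appendix A.4. ∎

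## Appendix C: Proofs of the Corollaries

*Proof of Corollary 2.* For a sequence $\pi$ of priors on $\Theta_n$, put $q(\pi)=\inf\{R:\mathbb P(Q>R)\to0\}$, and let $q^*=\sup_\pi q(\pi)$. Consider the ensembles of diversity at most $\delta$, or the projection estimators if $\delta=0$.

If $R$ is attainable, Theorem 1(a) gives $\mathbb P(\Psi(Q,\delta)>R+\epsilon)\to0$ for all $\pi$ and all $\epsilon>0$. By continuity and monotonicity, $R\ge\Psi(q^*,\delta)$.

Conversely, let $R>\Psi(q^*,\delta)$. Take a finite $1/n$-net of $\Theta_n$ in whitened coordinates. The class is closed under random mixtures, so the vectors of probabilities $\mathbb P_\beta(\ell>R)$ indexed by the net form a convex set. By the separating hyperplane theorem, their minimax value equals the Bayes value of some prior on the net. That value tends to zero by Theorem 1(b).

Moving $\beta$ by at most $1/n$ changes $\sqrt{\ell}$ by at most $1/n$. The Kullback–Leibler divergence between the two laws of the data is at most $1/(2\sigma^2n)$. By Pinsker's inequality, $R+\epsilon$ is attainable on all of $\Theta_n$. So the infimum is $\Psi(q^*,\delta)$.

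The same argument for arbitrary estimators, with Theorem 4(a) in place of Theorem 1, gives $R^*=q^*$. ∎

*Proof of Corollary 5.* Without the conditioning in Example 1, the posterior is normal and its mean is a Ridge estimator. Its covariance $(pr^{-2}I_p+\sigma^{-2}X'X)^{-1}$ has norm at most $r^2/p$, and its trace converges to $q_0$ (Dobriban and Wager, 2018). Hence Ridge has loss $q_0+o_P(1)$, and every estimator has loss at least $q_0-o_P(1)$. Both statements survive conditioning on an event whose probability tends to one. Comparing them with Theorem 4(a) gives $Q=q_0+o_P(1)$.

The first limit follows from (5). For the second, note that $0$ and HOLP are projection estimators. Theorem 1(a) bounds $\Psi(q_0,0)$ by their limiting risks, and so
$$\liminf_{\gamma\to\infty}\gamma\big(r^2-\Psi(q_0,0)\big)\ge(r^2-\sigma^2)_+.$$
For the reverse inequality, put $V=r^2+\sigma^2$ and $t=x/\gamma$ with fixed $x\ge0$. Then $\gamma s(t)\to x/(1+x)$, and (3) gives
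$$\gamma\big(\psi(q_0,t)-q_0\big)\to\frac V4\cdot\frac x{1+x}-\frac{(r^2-\sigma^2)^2}{4V}\,x.$$
The supremum over $x\ge0$ is $\min(r^2,\sigma^2)^2/V$. Therefore
$$\limsup_{\gamma\to\infty}\gamma\big(r^2-\Psi(q_0,0)\big)\le\frac{r^4-\min(r^2,\sigma^2)^2}{V}=(r^2-\sigma^2)_+.\qquad∎$$

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Information and Inference* 10. arXiv:1904.02808.

Barbier, J., Macris, N., Dia, M. and Krzakala, F. (2020). Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Trans. Inf. Theory* 66. arXiv:1701.05823.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.

Clarkson, K. L. and Woodruff, D. P. (2013). Low rank approximation and regression in input sparsity time. *STOC*.

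de la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Ann. Probab.* 20.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* 22.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46.

Ghosh, M. (1992). Constrained Bayes estimation with applications. *J. Amer. Statist. Assoc.* 87.

Green, A. and Romanov, E. (2024). The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50.

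Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *NIPS* 7.

Leamer, E. E. (1978). *Specification Searches*. Wiley.

LeJeune, D., Javadi, H. and Baraniuk, R. G. (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*. arXiv:1910.04743.

Maillard, O.-A. and Munos, R. (2009). Compressed least-squares regression. *NIPS* 22.

Moré, J. J. and Sorensen, D. C. (1983). Computing a trust region step. *SIAM J. Sci. Stat. Comput.* 4.

Parzer, R., Filzmoser, P. and Vana-Gür, L. (2023). Sparse data-driven random projection in regression for high-dimensional data. arXiv:2312.00130.

Parzer, R., Filzmoser, P. and Vana-Gür, L. (2024). Data-driven random projection and screening for high-dimensional generalized linear models. arXiv:2410.00971.

Patil, P. and LeJeune, D. (2023). Asymptotically free sketched ridge ensembles: risks, cross-validation, and tuning. arXiv:2310.04357.

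Rangan, S., Schniter, P. and Fletcher, A. K. (2019). Vector approximate message passing. *IEEE Trans. Inf. Theory* 65.

Thanei, G.-A., Heinze, C. and Meinshausen, N. (2017). Random projections for large-scale regression. arXiv:1701.05325.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *J. R. Stat. Soc. B* 78.
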